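# The Invariant Hahn-Banach Theorem with Values in Ordered Vector Spaces: an Exact Criterion for Metrizable Locally Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G$ be a metrizable locally compact group and let $R$ be a Dedekind complete ordered vector space with nonzero positive cone. We study $R$-valued linear extensions of invariant operators, dominated by a convex subinvariant operator. For an invariant extension to exist, it is necessary that some dominated extension be bounded and order continuous along the orbits of $G$. We prove that this condition is always sufficient if and only if either $G$ is amenable as a discrete group, or $G$ is amenable and $R$-valued step functions satisfy the monotone convergence theorem. The sufficiency has a version for semigroups which contains Boccuto's invariant Hahn-Banach theorem. We deduce corresponding sandwich, Farkas and Kuhn-Tucker-type results.

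**Keywords:** Partially ordered vector space; Amenability; Locally compact group; Hahn-Banach theorem; Invariant mean; Daniell property.

## 1. Introduction

Extension theorems for operators with values in a Dedekind complete ordered vector space $R$ underlie much of convex duality and vector programming (see [1, 2]). When the data have a semigroup $G$ of symmetries, one wants an extension with the same symmetries. This question goes back to Agnew and Morse [3]. Its connection with amenability was developed by Silverman [4], Chojnacki [5], and Boccuto and Candeloro [6].

Boccuto [7, Theorem 3.1] proved that an invariant extension exists when $G$ is right amenable and the dominating operator is convex and subinvariant, with the given subspace meeting the algebraic interior of its domain. He later treated equivariant and order continuous operators [8, 9]. In [7], amenability is that of the *discrete* semigroup $G$. This excludes, for instance, the rotations and the rigid motions of $\mathbb R^3$. For real-valued functionals, it is classical that topological amenability suffices under continuity assumptions (see [10–13]).

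In this paper we determine, for metrizable locally compact groups, exactly when discrete amenability can be replaced by topological amenability for $R$-valued operators. Our continuity assumption is necessary for the conclusion: one dominated extension should be bounded and order continuous along orbits. If $G$ is amenable, but not as a discrete group, the resulting theorem holds precisely when $R$-valued step functions satisfy the monotone convergence theorem (Theorem 3.1). Thus the condition on $R$ is the same for all such groups. It holds in the spaces $L^p[0,1]$, $0\le p\le\infty$, and fails in the Dedekind completion of the continuous functions on the Cantor set. Theorem 3.2 gives the sufficiency for semigroups and contains [7, Theorem 3.1]. Theorem 3.10 covers every amenable topological group and every $R$, under an interior point condition and a semicontinuity assumption on the dominating operator.

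Passing from a mean to an extension is the averaging argument of [4, 5, 7]. The main new part is the necessity, for which we construct order continuous paradoxes. It draws on the following ideas.

- Paradoxes with the Baire property are due to Dougherty and Foreman [14] and Marks and Unger [15]. We express paradoxes as flows, following Block and Weinberger [16].
- Our condition on $R$ is suggested by the preservation of outer measure in forcing [17], although no forcing is used.
- For rotations we use the spectral gap of [18, 19], which was applied to equidecompositions in [20].
- For totally disconnected groups we construct a colouring on infinitely many scales. Each step uses a local lemma of the kind introduced by Harris and Srinivasan [21].

## 2. Preliminaries

Throughout, $R$ is a Dedekind complete partially ordered real vector space with $R^+\ne\{0\}$, and "bounded" means order bounded. We use the Hahn-Banach-Kantorovich theorem for $R$-valued sublinear operators.

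For $e>0$ we identify $R_e=\bigcup_n[-ne,ne]$ with $C(Q)$, and $e$ with $1$, where $Q$ is compact and extremally disconnected (see [22]). Closures of open subsets of $Q$ are open, and the following facts hold.

**(Q1)** A bounded continuous real function on a dense open subset of $Q$ extends continuously to $Q$.

**(Q2)** A family of nonnegative $y_i\in C(Q)$ has infimum $0$ iff $\bigcup_i\{y_i<\alpha\}$ is dense for every $\alpha>0$.

Let $G$ be a semigroup with a topology for which the maps $g\mapsto gh$ are continuous. For a bounded $f:G\to R$, put
$$f_h(g)=f(gh),\qquad \operatorname{osc}(f,V)=\sup f(V)-\inf f(V).$$
We call $f$ *order continuous* iff, for each $g\in G$, the infimum of $\operatorname{osc}(f,V)$ over the neighbourhoods $V$ of $g$ is $0$. The bounded order continuous functions form a vector space $\mathcal C(G,R)$, stable under $f\mapsto f_h$. An *invariant mean* on it is a linear map $m:\mathcal C(G,R)\to R$ with $m(f)\le\sup f$ and $m(f_h)=m(f)$ for all $f$ and $h$.

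An *extension problem* consists of:

- a real vector space $X$ on which $G$ acts linearly;
- an invariant convex set $D\subset X$ and an invariant subspace $Z\subset X$;
- a convex $p:D\to R$ which is *subinvariant*, that is, $p(gx)\le p(x)$;
- a linear $L_0:Z\to R$ with $L_0(gz)=L_0(z)$ and $L_0\le p$ on $D\cap Z$.

A *dominated extension* is a linear $T:X\to R$ with $T=L_0$ on $Z$ and $T\le p$ on $D$. By Zowe's theorem [2], one exists whenever $Z$ meets the algebraic interior $D^{(0)}$ of $D$.

For a linear $T:X\to R$, put $T_x(g)=T(gx)$. We call $T$ *$G$-continuous* iff $T_x\in\mathcal C(G,R)$ for every $x\in X$. Every invariant $T$ is $G$-continuous.

If $D-Z$ is absorbing, in particular if $D^{(0)}\cap Z\neq\emptyset$, then the functions $T_x$ are bounded for every dominated extension $T$. Indeed, if $\varepsilon x=d-z$ with $\varepsilon>0$, $d\in D$, $z\in Z$, then
$$\varepsilon T_x(g)\le p(d)-L_0(z)\qquad(g\in G),\tag{1}$$
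and the same applies to $-x$.

A topological group is *amenable* iff there is a right invariant mean on the bounded real functions $f$ with $\sup_g|f(gv)-f(g)|\to0$ as $v\to1$. A *Reiter net* on a semigroup is a net of compactly supported Radon probability measures $\mu_i$ with $\|\mu_ih-\mu_i\|\to0$ for each $h$. Here $\mu h$ is the image of $\mu$ under $g\mapsto gh$, and the norm is total variation.

A right amenable discrete semigroup has a Reiter net of finitely supported measures [23]. For a locally compact group, amenability is equivalent to the existence of a Reiter net, and to the existence of an invariant mean on the bounded continuous real functions [13].

For a finite set $S\subset G$ and a family of functions $f=(f^s)_{s\in S}$ on $G$, write
$$\Delta f(g)=\sum_{s\in S}\big(f^s(gs)-f^s(g)\big).$$
If a locally compact group is not amenable, then
$$\Delta\varphi\ge1\ \text{ for some finite family $\varphi$ of bounded continuous real functions.}\tag{2}$$
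Otherwise the zero functional on the space of all $\Delta\varphi$ would be dominated by the supremum, and would extend to an invariant mean.

A *step function* on $[0,1)$ is constant on each member of a finite partition into intervals $[a,b)$. Its integral is the evident finite sum.

**Definition 2.1.** The space $R$ has the *Daniell property* iff every decreasing sequence of step functions $\phi_k:[0,1)\to R^+$ with $\inf_k\phi_k(t)=0$ for all $t$ satisfies $\inf_k\int_0^1\phi_k=0$.

We write $\Omega=\{0,1\}^{\mathbb N}$, and denote by $\lambda$ its uniform product measure.

**Examples 2.2.** (i) The Daniell property holds if every $R_e$ is separated by positive order continuous functionals, by scalar monotone convergence. This includes $L^p(\mu)$ for $\sigma$-finite $\mu$ and $0\le p\le\infty$.

(ii) It also holds in the Dedekind completion $C(Q)$ of $\ell^\infty/c_0$, which has no nonzero order continuous functional. Every decreasing sequence of nonzero elements of $\mathcal P(\mathbb N)/\mathrm{fin}$ has a nonzero lower bound. Hence each nonempty clopen subset of $Q$ contains another on which all the countably many values of the $\phi_k$ are constant. There the scalar theorem applies.

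(iii) It fails in the Dedekind completion of $C(\Omega)$. Let clopen sets $O_k$ increase to a dense open set of measure at most $1/2$. Let $\tilde t\in\Omega$ be the binary expansion of $t$ not ending in ones, and let $\phi_k(t)$ be the indicator of the complement of $O_k+\tilde t$, with addition modulo $2$. Then $\phi_k(t)\downarrow0$ for every $t$, whereas $\int\phi_k\ge1/2$.

## 3. The Main Results

**Theorem 3.1.** *For a metrizable locally compact group $G$, the following are equivalent.*

*(a) Every extension problem which has a $G$-continuous dominated extension has an invariant dominated extension.*

*(b) There is an invariant mean on $\mathcal C(G,R)$.*

*(c) Either $G$ is amenable as a discrete group, or $G$ is amenable and $R$ has the Daniell property.*

*If (c) fails, then (a) fails for a problem with $D=X$, $Z=\{0\}$ and $p$ sublinear and invariant.*

We first prove the sufficiency, in the setting of semigroups.

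**Theorem 3.2.** *Let $G$ be a metrizable semigroup with continuous right translations and a Reiter net $(\mu_i)$. Assume that the $\mu_i$ are finitely supported, or that $R$ has the Daniell property. Then (a) and (b) hold.*

**Proof.** For a probability measure $\mu$ and a bounded $f:G\to R$, let $I_\mu(f)$ be the infimum of $\int\phi\,d\mu$ over all Borel simple functions $\phi\ge f$. The operator $I_\mu$ is sublinear, $\inf f\le I_\mu(f)\le\sup f$, and $I_\mu(f_h)\le I_{\mu h}(f)$. We claim that, for $\mu=\mu_i$,
$$I_\mu(f)+I_\mu(-f)\le0\qquad(f\in\mathcal C(G,R)).\tag{3}$$

This is clear for finite support. Otherwise, choose successively finer finite partitions $\mathcal P_n$ of the support into nonempty Borel sets of diameter at most $1/n$. The left side of (3) is at most
$$\sum_{P\in\mathcal P_n}\mu(P)\operatorname{osc}(f,P).$$
Choose correspondingly nested partitions of $[0,1)$ into half-open intervals $J_P$ of length $\mu(P)$. The last sum is the integral of
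$$\phi_n=\sum_{P\in\mathcal P_n}\operatorname{osc}(f,P)\,1_{J_P}.$$
Fix $t$. The sets $P\in\mathcal P_n$ with $t\in J_P$ decrease with $n$, and by compactness their closures have a common point $g$. They eventually lie in every neighbourhood of $g$, so $\phi_n(t)\downarrow0$. The Daniell property gives (3).

The operator $\Phi(f)=\inf_j\sup_{i\ge j}I_{\mu_i}(f)$ is sublinear on $\mathcal C(G,R)$. Choose a linear $m\le\Phi$. Then $m(f)\le\sup f$. To prove invariance we may subtract a constant and assume $0\le f\le u$. The upper integrals of $f$ can then be computed with $0\le\phi\le u$. Therefore (3) gives
$$I_{\mu_i}(f_h-f)\le I_{\mu_ih}(f)-I_{\mu_i}(f)\le\|\mu_ih-\mu_i\|\,u.$$
Hence $m(f_h)\le m(f)$ for every $f\in\mathcal C(G,R)$. Replacing $f$ by $-f$ proves (b).

Finally, (b) implies (a). Given a $G$-continuous $T$, set $L(x)=m(T_x)$. This map is linear, it is invariant because $T_{hx}=(T_x)_h$, and
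$$\inf_gT(gx)\le L(x)\le\sup_gT(gx).\tag{4}$$
If $T$ is a dominated extension, (4) shows that $L$ is one too. □

For a discrete right amenable semigroup and $D^{(0)}\cap Z\neq\emptyset$, Zowe's extension is $G$-continuous by (1). So Theorem 3.2 contains [7, Theorem 3.1].

We turn to the necessity. Call a topological group $G$ *$R$-paradoxical* iff there are $e>0$ and a finite family $f=(f^s)$ in $\mathcal C(G,R)$, with values in some interval $[-ne,ne]$, such that $\Delta f\ge e$ on $G$. The first lemma turns a failure of the Daniell property into coverings of $\Omega$ by small sets.

**Lemma 3.3.** *If $R$ lacks the Daniell property, there is $e>0$, with $R_e=C(Q)$, such that the following holds. For any positive numbers $\delta_1,\delta_2,\dots$ there are dense open sets $Q_n\subset Q$ and locally constant maps $C_n$ from $Q_n$ to the clopen subsets of $\Omega$ such that $\lambda(C_n(q))<\delta_n$ and*
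$$\bigcup_n\{q\in Q_n:t\in C_n(q)\}\ \text{ is dense for every }t\in\Omega.$$

**Proof.** Take step functions $\phi_k\downarrow0$ with $y=\inf_k\int\phi_k>0$. Put $u=\sup_t\phi_1(t)$ and write $R_u=C(Q')$. Choose $\alpha>0$ and a nonempty clopen $Q\subset Q'$ on which $y\ge2\alpha$. Let $e=1_Q$.

For $q\in Q$, let $V_k(q)$ be the set of $t\in[0,1)$ such that $q$ lies in the closure of $\{q':\phi_k(t)(q')<\alpha\}$. This is a finite union of intervals, increasing in $k$ and locally constant in $q$. Its length satisfies
$$2\alpha\le\Big(\int\phi_k\Big)(q)\le\alpha+1-|V_k(q)|.$$
By (Q2), for each $t$ the set of $q$ with $t\in\bigcup_kV_k(q)$ is dense.

Pull $V_k(q)$ back to $\Omega$ by the binary value map modulo $1$. The preimage has finite boundary, so it can be enlarged to a clopen set at a cost of at most $\alpha2^{-k-1}$ in measure. Make one such choice for each $k$ and each value of $V_k$, and take successive unions. We obtain increasing clopen sets $U_k(q)$, locally constant in $q$, with $\lambda(U_k(q))\le1-\alpha/2$ and
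$$\{q:t\in\textstyle\bigcup_kU_k(q)\}\ \text{ open and dense for every }t\in\Omega.\tag{5}$$
Identifying $\Omega$ with a finite power $\Omega^N$ and replacing $U_k(q)$ by $U_k(q)^N$ preserves (5). We may therefore assume that $\lambda(U_k(q))<\delta_1$ for all $k$ and $q$.

Let $a_k(q)=\lambda(U_k(q))$, and let $a=\sup_ka_k$ in $C(Q)$. For each $n$, choose a maximal disjoint family of nonempty clopen sets, each contained in some $\{a-a_k<\delta_{n+1}\}$. Its union $Q_n$ is dense by (Q2). It carries a locally constant integer function $k_n$ with $a(q)-a_{k_n(q)}(q)<\delta_{n+1}$. By intersecting the sets and increasing the integers, we arrange that $Q_{n+1}\subset Q_n$ and $k_{n+1}>k_n$. Put
$$C_1=U_{k_1},\qquad C_n=U_{k_n}\setminus U_{k_{n-1}}\quad(n\ge2).$$
Then $\lambda(C_n)<\delta_n$. If $q\in Q_k$, then $U_k(q)\subset\bigcup_{n\le k}C_n(q)$, so the density assertion follows from (5). □

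Let $G$ be a locally compact group. Fix $M>0$ and a finite symmetric set $S\subset G$ containing $1$. A compact set $F\subset G$ is *thin* iff there are continuous $\varphi^s:G\to[-M,M]$, $s\in S$, with $\Delta\varphi\ge1$ on $F$.

A set $K\subset G$ is *well coded* iff one can assign a compact set $K[C]\subset G$ to every clopen $C\subset\Omega$ so that:

- for every $g\in K$ there is $t\in\Omega$ such that $g\in K[C]$ whenever $t\in C$;
- for every integer $r\ge1$ there is $\delta>0$ such that $K[C]S^r$ is thin whenever $\lambda(C)<\delta$.

**Lemma 3.4.** *Suppose that $G$ is a countable union of well coded sets, for the same $S$ and $M$. If $R$ lacks the Daniell property, then $G$ is $R$-paradoxical.*

**Proof.** Write $G=\bigcup_mK_m$ with $K_m$ well coded. Choose positive integers $r_{mn}$ with $\sum_{m,n}1/r_{mn}\le1/(8M|S|)$. Let $\delta_{mn}$ correspond to $K_m$ and $r_{mn}$. Apply Lemma 3.3 to $(\delta_{mn})_n$ for each $m$, and enumerate the pairs $(m,n)$ by a single index $i$.

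We obtain dense open sets $Q_i$ and compact sets $A_i(q)\subset G$, locally constant in $q\in Q_i$, such that $A_i(q)S^{r_i}$ is thin and
$$O_g=\bigcup_i\{q\in Q_i:g\in A_i(q)\}$$
is open and dense for every $g$. These properties survive replacing $Q_i$ by $Q_1\cap\dots\cap Q_i$, so we assume that the $Q_i$ decrease. Put $Q_\infty=\bigcap_iQ_i$.

*Cut-off functions.* Let $A$ be compact, and let $\varphi$ witness that $AS^r$ is thin. Choose a continuous $\psi:G\to[0,1]$ which equals $1$ on $A$ and vanishes outside the open set $\{g:\Delta\varphi>1/2\text{ on }gS^r\}$. With $|\gamma|$ denoting word length, set
$$\chi(g)=\max_{\gamma\in\langle S\rangle}\,(1-|\gamma|/r)^+\psi(g\gamma).$$
Then $\chi$ is continuous, $\chi=1$ on $A$, and $\Delta\varphi>1/2$ wherever $\chi>0$. Also $|\chi(gs)-\chi(g)|\le1/r$ for $s\in S$.

Fix one such choice for each pair $(A,r)$. For $q\in Q_i$, let $\varphi_i,\chi_i$ be the functions chosen for $(A_i(q),r_i)$. We suppress $q$ from the notation and put
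$$\theta_i=\max_{l\le i}\chi_l-\max_{l<i}\chi_l,$$
the empty maximum being $0$. Thus $\theta_i(g)$ is the measure of the set of $\tau\in[0,1)$ for which $i$ is the first index with $\chi_i(g)>\tau$. This first index can differ at $g$ and $gs$ only if $\tau$ lies between some $\chi_i(g)$ and $\chi_i(gs)$. Hence, for $q\in Q_\infty$,
$$\sum_i|\theta_i(gs)-\theta_i(g)|\le2\sum_i\frac1{r_i}\le\frac1{4M|S|}.\tag{6}$$

*The paradox.* For $q\in O_g$, choose $N$ with $q\in Q_N$ and $g\in A_N(q)$. Then $\sum_{i\le N}\theta_i(g)=1$, and the later $\theta_i(g)$ vanish wherever they are defined. So
$$f^s(g)(q)=\sum_{i\le N}\theta_i(g)\varphi_i^s(g)$$
does not depend on $N$. It is locally constant in $q\in O_g$ and bounded in modulus by $M$. By (Q1) it defines an element $f^s(g)\in C(Q)$.

For $q$ in the dense set $Q_\infty\cap\bigcap_{s\in S}O_{gs}$, inequality (6) gives
$$\Delta f(g)(q)=\sum_i\theta_i(g)\Delta\varphi_i(g)+\sum_{s,i}\big(\theta_i(gs)-\theta_i(g)\big)\varphi_i^s(gs)\ge\frac12-\frac14.$$
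Therefore $\Delta(4f)\ge e$.

*Order continuity.* Fix $g$. The set $O_g$ is covered by clopen sets $W$ on which, for some $N$, the maps $A_1,\dots,A_N$ are defined and constant and $g\in A_N$. For $g'\in G$ we have
$$|f^s(g')-f^s(g)|\le\sum_{i\le N}\big|(\theta_i\varphi_i^s)(g')-(\theta_i\varphi_i^s)(g)\big|+M\big(1-\chi_N(g')\big)$$
on $W\cap Q_\infty\cap O_{g'}$, and hence on $W$. The right side does not depend on $q\in W$ and tends to $0$ as $g'\to g$. By (Q2), $\inf_V\operatorname{osc}(f^s,V)=0$. □

It remains to find well coded sets.

**Lemma 3.5.** *The group $SO(3)$ is well coded for suitable $S$ and $M$.*

**Proof.** Let $\sigma$ be normalized Haar measure. The spectral gap theorem [18, 19] gives a finite symmetric $S\ni1$ and $\kappa>0$ with
$$\sum_{s\in S}\int|\psi(gs)-\psi(g)|^2\,d\sigma\ge\kappa\Big(\int\psi^2d\sigma-\Big(\int\psi\,d\sigma\Big)^2\Big)\tag{7}$$
for every real $\psi\in L^2(\sigma)$. The usual statement for $L^2$ of the sphere is equivalent, because that space contains every irreducible representation of $SO(3)$. Put $M=4/\kappa$.

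We show that every compact $F$ with $\sigma(F)<1/2$ is thin. Otherwise, the convex set of all $\Delta\varphi|_F$ with $|\varphi^s|\le M$ misses the open convex set $\{u\in C(F):\min u>1\}$. Separation yields a probability measure $\mu$ on $F$ with $\int\Delta\varphi\,d\mu\le1$ for all these $\varphi$. Thus
$$M\sum_s\|\mu s-\mu\|\le1.$$
Choose a compact neighbourhood $V$ of $1$ with $\sigma(VF)\le1/2$, and let $\nu$ be the normalized restriction of $\sigma$ to $V$. Then $\nu*\mu$ has a density $\psi^2$, with $\psi\ge0$ vanishing off $VF$. In particular $(\int\psi\,d\sigma)^2\le1/2$. Moreover,
$$\int|\psi(gs)-\psi(g)|^2d\sigma\le\int|\psi^2(gs)-\psi^2(g)|\,d\sigma\le\|\mu s-\mu\|.$$
Now (7) gives $\sum_s\|\mu s-\mu\|\ge\kappa/2$, a contradiction.

Define a continuous surjection $\beta:\Omega\to SO(3)$ as the composition
$$\Omega\cong\Omega^3\to[0,1]^3\to SU(2)\to SO(3).$$
The first arrow takes binary values. The second is $(a,b,c)\mapsto(\sqrt a\,e^{2\pi ib},\sqrt{1-a}\,e^{2\pi ic})$, with $SU(2)$ viewed as the unit sphere of $\mathbb C^2$. Both preserve measure, and almost every point is alone in its fibre. The last arrow is the double covering. Hence $\sigma(\beta(C)S^r)\le2|S|^r\lambda(C)$, and the assignment $C\mapsto\beta(C)$ has the required properties. □

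For totally disconnected groups we replace the spectral gap by a probabilistic argument. The next lemma is a variant of the partial resampling criterion of [21], for which we give a direct proof.

**Lemma 3.6.** *Let $(\xi_x)_{x\in N}$ be finitely many independent random variables, and let $k\ge2$. Let $(Y_\pi)$ be a finite family of nonnegative random variables. Suppose that $Y_\pi$ depends only on the variables indexed by a set $N_\pi$ of at most $k$ elements, one of which is called the root of $\pi$. If*
$$\sum_{\pi:\,x\in N_\pi}\mathbb EY_\pi\le\frac1{3k}\qquad(x\in N),$$
*then, with positive probability, for every $x$ the sum of the $Y_\pi$ with root $x$ is less than $1$.*

**Proof.** For $\Lambda\subset N$, let $t_y(\Lambda)$ be the sum of the $Y_\pi$ with root $y$ and $N_\pi\subset\Lambda$. Put
$$W(\Lambda)=\prod_{y\in N}(1-t_y(\Lambda))^+.$$
Since $W(\emptyset)=1$, it suffices to prove, by induction on $|\Lambda|$, that
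$$\mathbb EW(\Lambda\cup\{x\})\ge(1-1/k)\,\mathbb EW(\Lambda)\qquad(x\notin\Lambda).$$
Telescoping the products gives
$$W(\Lambda)-W(\Lambda\cup\{x\})\le\sum_\pi Y_\pi\prod_{y\ne\operatorname{root}\pi}(1-t_y(\Lambda))^+\le\sum_\pi Y_\pi W(\Lambda\setminus N_\pi),$$
where the sums run over the $\pi$ with $x\in N_\pi\subset\Lambda\cup\{x\}$. For the second inequality, observe that shrinking $\Lambda$ increases every factor, and that the factor of $W(\Lambda\setminus N_\pi)$ at the root of $\pi$ equals $1$.

The variables $Y_\pi$ and $W(\Lambda\setminus N_\pi)$ are independent. By induction,
$$\mathbb EW(\Lambda\setminus N_\pi)\le(1-1/k)^{-(k-1)}\mathbb EW(\Lambda)\le3\,\mathbb EW(\Lambda).$$
Taking expectations completes the induction. □

In the next two lemmas, $G$ is a totally disconnected locally compact group, $S\ni1$ is finite and symmetric, and $K\subset G$ is nonempty, compact and open. Recall that the compact open subgroups of $G$ form a neighbourhood base at $1$.

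An *$r$-path of length $k$* is a sequence of $k$ distinct points $g_1,\dots,g_k\in K$ with $g_{j+1}\in g_jS^r$. For a bounded $v:K\to[0,\infty)$, put $P_{r,0}(v)=1$ and
$$P_{r,k}(v)=\sup_{g\in K}\ \sum v(g_1)\cdots v(g_k),$$
where the sum is over the $r$-paths of length $k$ starting at $g$. With $d_r=|S^r|$ we have $P_{r,k+l}\le d_rP_{r,k}P_{r,l}$. Consequently,
$$\rho_r(v):=\lim_k\big(d_rP_{r,k}(v)\big)^{1/k}=\inf_{k\ge1}\big(d_rP_{r,k}(v)\big)^{1/k}.$$
The functional $\rho_r$ is monotone and positively homogeneous, and $\rho_r(v)\le d_r\sup v$.

**Lemma 3.7.** *Consider finitely many quadruples $(r,v_0,v_1,a)$, where $v_0,v_1:K\to[0,\infty)$ are locally constant and $\rho_r((v_0+v_1)/2)<a$. There is a locally constant $\xi:K\to\{0,1\}$ such that, for every quadruple, the function $v_\xi(g)=v_{\xi(g)}(g)$ satisfies $\rho_r(v_\xi)\le a$.*

**Proof.** Write $\bar v=(v_0+v_1)/2$. After rescaling each quadruple, we may assume $\rho_r(\bar v)<1<a$. There are $B\ge1$ and $0<\tau<1$ with $P_{r,k}(\bar v)\le B\tau^k$ for all $k\ge0$ and all quadruples. Let $n$ be the number of quadruples and $d$ the largest of their $d_r$. Fix $k\ge2$ so large that
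$$nkdB^2\tau^k\le\frac1{3k},\qquad d^{1/k}\le a\ \text{ for every quadruple}.$$

Choose a compact open subgroup $U$ whose left translations preserve $K$ and all the functions $v_0,v_1$. We also require that $U$ miss the compact sets
$$\{g\gamma g^{-1}:g\in K,\ \gamma\in S^{rk}\setminus\{1\}\}$$
for the finitely many $r$ involved. Then the points of each $r$-path of length $k$ lie in distinct cosets $Ug$. Attach independent fair bits to the finitely many cosets $Ug\subset K$. They define a random locally constant function $\xi$.

Let $\pi$ range over the pairs consisting of a quadruple and a left $U$-orbit of $r$-paths $(g_1,\dots,g_k)$. Put
$$N_\pi=\{Ug_1,\dots,Ug_k\},\qquad \operatorname{root}\pi=Ug_1,\qquad Y_\pi=\prod_jv_\xi(g_j).$$
By independence, $\mathbb EY_\pi=\prod_j\bar v(g_j)$.

The orbits whose $j$-th coset is $Ug$ correspond bijectively to the paths with $g_j=g$. Reverse the first $j$ points of such a path and treat the remaining points separately. This bounds their total expectation, for one quadruple, by
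$$P_{r,j}(\bar v)\,d\,P_{r,k-j}(\bar v)\le dB^2\tau^k.$$
Summing over $j$ and the quadruples verifies the hypothesis of Lemma 3.6. For some $\xi$ we thus have $P_{r,k}(v_\xi)\le1$ for every quadruple. Hence $\rho_r(v_\xi)\le d^{1/k}\le a$. □

**Lemma 3.8.** *Suppose that there are functions $b^s:G\to[-M,M]$, $s\in S$, not necessarily continuous, with $\Delta b\ge1$. Then $K$ is well coded.*

**Proof.** Write $\langle w\rangle$ for the average of a function on a finite set. We construct locally constant maps $c_j:K\to\{0,1\}$ such that, with $c^j=(c_1,\dots,c_j)$,
$$\rho_r(w\circ c^j)\le(2-2^{-j})\,2^rd_r\,\langle w\rangle\tag{8}$$
for all $1\le r\le j$ and all $w:\{0,1\}^j\to[0,\infty)$. For $r=j$ this is automatic, since $\max w\le2^j\langle w\rangle$. In particular, we may take $c_1=0$.

Suppose that $c^j$ is given. Choose $\eta>0$ with $(1+\eta)(2-2^{-j})<2-2^{-j-1}$. Let $\mathcal W$ be the finite set of functions on $\{0,1\}^{j+1}$ with values in $\{0,\eta,2\eta,\dots\}$ and average at most $1+\eta$. By (8), Lemma 3.7 applies to the quadruples
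$$\big(r,\ w(c^j,0),\ w(c^j,1),\ (2-2^{-j-1})2^rd_r\big),\qquad r\le j,\ w\in\mathcal W.$$
Take $c_{j+1}=\xi$. Every nonnegative function of average $1$ is dominated by a member of $\mathcal W$. Monotonicity and homogeneity now give (8) for $j+1$.

Let $c=(c_j):K\to\Omega$ and $K[C]=c^{-1}(C)$. The first coding condition holds with $t=c(g)$. For the second, fix $r$, put $r'=2r+3$, and suppose that $\lambda(C)<(2^{r'+1}d_{r'})^{-1}$. The set $A=c^{-1}(C)$ is compact and open, and (8) gives $\rho_{r'}(1_A)<1$. Since $P_{r',k}(1_A)$ is an integer, the $r'$-paths in $A$ have bounded length.

Consider the graph on $F=AS^{r+1}$ in which $g$ is joined to $gs$ for $s\in S$. Assign to each $g\in F$ a point of $A\cap gS^{r+1}$. The points assigned to adjacent vertices differ by an element of $S^{r'}$. Hence there is $l$ such that the component of every $g\in F$ lies in $gS^l$.

As in Lemma 3.7, choose a compact open subgroup $U$ with $UF=F$ such that distinct points of a component lie in distinct cosets $Ug$. Order the finitely many cosets contained in $F$. Let $\hat g$ be the point of the component of $g$ whose coset comes first, and set $\zeta(g)=\hat g^{-1}g$.

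Left translations by $U$ preserve the graph and each coset, so $\zeta(ug)=\zeta(g)$ for $u\in U$. Also $\zeta(gs)=\zeta(g)s$ for $g\in AS^r$ and $s\in S$. Put $\varphi^s=b^s\circ\zeta$ on $F$ and $\varphi^s=0$ elsewhere. These functions are continuous, and $\Delta\varphi(g)=\Delta b(\zeta(g))\ge1$ on $AS^r$. Thus $AS^r$ is thin. □

**Proof of Theorem 3.1.** Theorem 3.2 and its proof give (c)⇒(b)⇒(a).

Suppose that $G$ is $R$-paradoxical, with $\Delta f\ge e$. Let $G$ act on $D=X=\mathcal C(G,R)$ by $h\cdot x=x_h$. Put $Z=\{0\}$, $p(x)=\sup x$ and $T(x)=x(1)$. Then $T\le p$, and $T$ is $G$-continuous because $T_x=x$. An invariant linear $L\le p$ would satisfy
$$0=L(-\Delta f)\le p(-\Delta f)\le-e,$$
which is impossible. It therefore suffices to show that $G$ is $R$-paradoxical whenever (c) fails.

If $G$ is not amenable, multiply the functions in (2) by any $e>0$. Assume from now on that $G$ is amenable, that it is not amenable as a discrete group, and that $R$ lacks the Daniell property. We use two permanence properties.

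First, a paradox on a quotient group pulls back to the group, after lifting the elements of $S$.

Second, a paradox $f$ on a closed subgroup $H$ of a metrizable group $H'$ passes to $H'$ whenever $H'\to H'/H$ has local continuous sections. Choose a locally finite partition of unity $(\omega_i)$ on the metrizable space $H'/H$, supported in the domains of sections $\sigma_i$. The functions
$$g\mapsto\sum_i\omega_i(gH)\,f^s\big(\sigma_i(gH)^{-1}g\big)$$
are order continuous, have the same bounds as $f^s$, and form a paradox because $gsH=gH$. Local sections exist when $H$ is open and when $H'$ is a Lie group. They also exist for the identity component $G^0\subset G$. Indeed, $G$ is completely metrizable and $G/G^0$ is paracompact of covering dimension zero, so Michael's selection theorem [24] gives a continuous section.

At least one of $G/G^0$ and $G^0$ is not amenable as a discrete group.

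Suppose that $G/G^0$ is not. Apply (2) with the discrete topology to obtain $S$ and a bounded family $b$ with $\Delta b\ge1$. By adding zero functions we make $S$ symmetric with $1\in S$. The subgroup of $G/G^0$ generated by $S$ and a compact open subgroup is open, and is a countable union of compact open sets. It is $R$-paradoxical by Lemmas 3.8 and 3.4. Hence so are $G/G^0$ and $G$.

Suppose that $G^0$ is not. Being connected and amenable, $G^0$ has a closed solvable normal subgroup with compact quotient (see [10, 13]). This quotient is not abelian, since $G^0$ is not solvable. By the Peter-Weyl theorem, $G^0$ has a nonabelian compact connected Lie quotient $H$. Such a group contains a closed subgroup isomorphic to $SU(2)$ or $SO(3)$. By Lemmas 3.5 and 3.4, $SO(3)$ is $R$-paradoxical. The permanence properties transfer this successively to $SU(2)$, $H$, $G^0$ and $G$. □

Since $SO(3)$ contains a free subgroup of rank two, Theorem 3.1 and Example 2.2(iii) give the following.

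**Corollary 3.9.** *For a fixed $R$, assertion (a) holds for all amenable metrizable locally compact groups iff it holds for $SO(3)$, iff $R$ has the Daniell property. For a fixed metrizable locally compact group $G$, it holds for all $R$ iff $G$ is amenable as a discrete group.*

The restriction on $R$ disappears if a continuity assumption is imposed on $p$ itself.

**Theorem 3.10.** *Let $G$ be any amenable topological group, and consider an extension problem with a point $z_0\in D^{(0)}\cap Z$. Assume that, for every $x\in X$, the function $v\mapsto p(z_0+vx-x)$ is defined and bounded above near $1$, and that*
$$\inf_V\sup_{v\in V}p(z_0+vx-x)\le p(z_0),$$
*where $V$ runs over the sufficiently small neighbourhoods of $1$. Then there is an invariant dominated extension.*

**Proof.** For a bounded $f:G\to R$, put
$$\omega(f)=\inf_V\sup_{g\in G,\,v\in V}\big(f(gv)-f(g)\big).$$
We may use symmetric $V$, so the differences may be replaced by their moduli. The functions with $\omega(f)=0$ form a vector space $\mathcal U$, stable under right translations.

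Let $T$ be a dominated extension. Each $T_x$ is bounded by (1), and
$$T_x(gv)-T_x(g)\le p(z_0+vx-x)-L_0(z_0).$$
Applying this to $nx$ gives $n\,\omega(T_x)\le p(z_0)-L_0(z_0)$ for all $n$. Thus $T_x\in\mathcal U$.

Let $f=(f^s)$ be a finite family in $\mathcal U$. After subtracting constants, its values lie in an interval $[0,e]\subset C(Q)$. By (Q2) and Baire's theorem, for a dense set of $q$ all the real functions $g\mapsto f^s(g)(q)$ are uniformly continuous in the sense used to define amenability. For these $q$ we have $\sup_g\Delta f(g)(q)\ge0$. Hence $\sup\Delta f\ge0$ in $R$.

The zero operator on the space of all such $\Delta f$ therefore extends to a linear $m\le\sup$ on $\mathcal U$. This $m$ is invariant, and $L(x)=m(T_x)$ is the required extension. □

## 4. Applications

In this section $G$ is a metrizable locally compact group. We begin with a sandwich-type result.

**Theorem 4.1.** *Assume (c). Let $D,E\subset X$ be invariant convex sets, let $p:D\to R$ be convex and subinvariant, and let $p':E\to R$ be concave with $p'(gx)\ge p'(x)$. Suppose that a $G$-continuous linear $T$ and an element $u_0\in R$ satisfy $T-u_0\le p$ on $D$ and $T-u_0\ge p'$ on $E$. Then the same inequalities hold with an invariant linear operator in place of $T$.*

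**Proof.** For every $g$ we have $T(gx)-u_0\le p(x)$ on $D$ and $T(gx)-u_0\ge p'(x)$ on $E$. Apply (4). □

Now let $X$ be ordered by an invariant convex cone $X^+$, and let $X_0\subset X$ be invariant. Let $U:X_0\to X$ satisfy $U(gx)=gU(x)$, and let $V:X_0\to R$ be invariant. A *multiplier* for this system is a positive linear $T:X\to R$ satisfying the Farkas inequality
$$V(x)+T(U(x))\ge0\qquad(x\in X_0).$$

**Theorem 4.2.** *Condition (c) holds iff every such system with a $G$-continuous multiplier has an invariant multiplier. Moreover, if $L$ is an invariant multiplier and $x_0\in X_0$ satisfies $U(x_0)\le0$ and $V(x_0)=0$, then the Kuhn-Tucker inequalities*
$$V(x_0)+L'(U(x_0))\le V(x_0)+L(U(x_0))\le V(x)+L(U(x))$$
*hold for every $x\in X_0$ and every positive linear $L':X\to R$.*

**Proof.** Assume (c), and let $T$ be a $G$-continuous multiplier. We have $T(gz)\ge0$ for $z\in X^+$, and
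$$T(gU(x))=T(U(gx))\ge-V(x).$$
So the operator $L$ in (4) is an invariant multiplier.

If (c) fails, take a paradox $\Delta f\ge e$. Give $X=\mathcal C(G,R)$ its pointwise order, and let $\mathbf e$ be the constant function with value $e$. Put $X_0=\{\mathbf e\}$, $U(\mathbf e)=\mathbf e$ and $V(\mathbf e)=-e$. Evaluation at $1$ is a $G$-continuous multiplier. An invariant multiplier would give $0=L(\Delta f)\ge L(\mathbf e)\ge e$, which is impossible.

For the last assertion, positivity and the Farkas inequality at $x_0$ give $L(U(x_0))=0$. The middle term is therefore $0$, and both inequalities follow. □

## 5. Conclusions

For a metrizable locally compact group, a $G$-continuous dominated extension can always be replaced by an invariant one in exactly two situations. Either the group is amenable as a discrete group, which is the setting of [7], or it is amenable and the range has the Daniell property. The same alternative governs invariant means on order continuous functions and invariant Farkas multipliers. Metrizability was used to derive (3) from the Daniell property, and we make no claim that the criterion holds without it.
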